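# Short Proofs of Linear-Time Separation for Three Classes of Facets of the Three-Index Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Qi [1] showed that, for a point of the linear relaxation of the three-index assignment problem of order $n$, two classes of clique facets and the lifted five-hole facets with 0-1 coefficients can be separated in $O(n^3)$ arithmetic steps. We give a short, self-contained proof. Its main point is that the five elements defining a violated five-hole inequality include two disjoint pairs from a list of fewer than $60n$ pairs. For each fixed $h$, the same idea separates the 0-1 lifted $(2h+1)$-hole inequalities of Balas and Saltzman in $O(n^{h+1})$ steps. For $h\ge 3$, this bound was obtained in [1] for a subclass only.

**Keywords:** three-index assignment, separation, cliques, odd holes

## 1. Introduction

Let $I$, $J$ and $K$ be disjoint sets of size $n\ge 3$, and put $R=I\cup J\cup K$. A *triplet* is a subset of $R$ with one element in each of $I$, $J$, $K$, and $S$ denotes the set of all $n^3$ triplets. The three-index assignment problem is to minimize a linear function over the 0-1 solutions of

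$$\sum\{x_s : v\in s\}=1\quad (v\in R),\qquad x_s\ge 0\quad (s\in S). \tag{1.1}$$

The real solutions of (1.1) form a polytope $P$, and the convex hull $P_I$ of the 0-1 solutions is the three-index assignment polytope. To *separate* a class of inequalities is to find, for a given $x\in P$, a member that $x$ violates, or to establish that there is none.

Balas and Saltzman [2] derived facets of $P_I$ from the cliques and odd holes of the graph in which two triplets are adjacent when they meet. They used facet inequalities within branch and bound in [3]. Balas and Qi [1] separated the two classes of clique facets and the 0-1 lifted five-hole facets in $O(n^3)$ steps, which is linear in the number of variables. Gwan and Qi [6] reached the same bound for a further class. Dokka, Mourtos and Spieksma [4] separated two classes of facets in time linear in the size of the support of $x$.

The hard part of [1] is the five-hole case. There a violated inequality is assembled from cliques of large weight, by a six-step procedure whose analysis takes five lemmas and distinguishes the ways in which two triplets can overlap. We work instead with *pairs of elements* of large weight. There are only $O(n)$ such pairs, so plain enumeration is fast enough, and one short lemma shows that it misses nothing.

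In Section 2 we treat the two classes of cliques, and in Section 3 the five-holes. This gives the $O(n^3)$ bounds of [1, Theorems 2.2, 2.6 and 3.2]. In Section 4 we obtain the bound of [1, Theorem 4.1] for a larger class of inequalities. Each procedure finds all violated members of its class, possibly with repetitions. We have not optimized constant factors and make no claim about speed in practice.

Several ingredients are borrowed. Counting the weights that exceed a threshold is the device of [2, Lemma 4.1] and of [1]. The pair weights are the sums (3.3)–(3.5) of [1], where they serve to evaluate inequalities. Algorithm 2.3 is a variant without thresholds of [1, Algorithm 2.5]. Adding the equations of a set and halving is the familiar argument for Edmonds' odd-set inequalities [5]. As we recall it, [4] treats the clique classes and also exploits large pair weights. We have not checked its full text, and we claim no new idea in Section 2. Our contribution is Lemmas 3.3 and 4.2 and the procedures built on them. No proof below depends on a cited result.

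Throughout, $x\in P$ is given. The *weight* of $T\subseteq S$ is $x(T)=\sum\{x_s:s\in T\}$. A *pair* is a two-element subset of $R$; the letter $p$ always denotes a pair, and $s,t$ denote triplets. For $Q\subseteq R$ we write

$$S(Q)=\{s\in S: |s\cap Q|\ge 2\}.$$

An arithmetic operation, a comparison or an array access counts as one step.

## 2. Facets Defined by Cliques

Define the *weight of a pair* $p$ by

$$w_p=\sum\{x_s : p\subseteq s\}.$$

All pair weights can be tabulated in $O(n^3)$ steps: start from zero and add each $x_s$ to the entries of the three pairs in $s$. A triplet with $0$, $1$, $2$ or $3$ elements in $Q$ contains $0$, $0$, $1$ or $3$ pairs of $Q$, respectively. Hence

$$x(S(Q))=\sum\{w_p:p\subseteq Q\}-2\sum\{x_s:s\subseteq Q\}. \tag{2.1}$$

Once the table is known, (2.1) gives $x(S(Q))$ in $O(1)$ steps for any $Q$ of bounded size.

The *cliques of class 2* are the sets $S(Q)$ for which $Q$ is a triplet. Each yields a facet $x(S(Q))\le 1$ of $P_I$ [2, Theorem 3.3].

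**Algorithm 2.1.** Tabulate the pair weights. For every triplet $Q$, test $x(S(Q))\le 1$ by (2.1). ∎

**Theorem 2.2.** *For any $x\in P$, Algorithm 2.1 finds all violated clique inequalities of class 2 in $O(n^3)$ steps.*

*Proof:* All $n^3$ inequalities are tested, at $O(1)$ steps each. ∎

The *cliques of class 3* are the sets

$$C=\bigl\{\{i,j,k\},\ \{i,j',k'\},\ \{i',j,k'\},\ \{i',j',k\}\bigr\},$$

where $i\ne i'$ are in $I$, $j\ne j'$ are in $J$ and $k\ne k'$ are in $K$. For $n\ge 4$, each yields a facet $x(C)\le 1$ [2, Theorem 3.7].

Any two members of $C$ share exactly one element, and so cover five of its six elements. Moreover, $C$ is determined by its six elements and any one member, since the other members arise by switching two coordinates. Thus two triplets that share exactly one element lie in $n-1$ such cliques, one for each choice of the sixth element.

**Algorithm 2.3.** For each $v\in R$, select the three triplets containing $v$ with the largest values of $x$, breaking ties arbitrarily. For any two of them that share only $v$, test $x(C)\le 1$ for the $n-1$ cliques $C$ of class 3 containing both. ∎

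**Theorem 2.4.** *For any $x\in P$, Algorithm 2.3 finds all violated clique inequalities of class 3 in $O(n^3)$ steps.*

*Proof:* Suppose that $x(C)>1$. Let $s,t$ be the two members of $C$ of largest value, with $x_s\ge x_t$, and let $v$ be their common element. Then $x_s+3x_t\ge x(C)>1$. By the equation for $v$ in (1.1), at most one triplet other than $s$ and $t$ contains $v$ and has value at least $x_t$. So both $s$ and $t$ are selected at $v$, and $C$ is tested.

For each of the $3n$ elements $v$, the selection is one scan of $n^2$ values, and at most $3(n-1)$ tests follow. ∎

## 3. Facets Lifted from Five-Holes

For $1\le h\le n-1$, let $S^h$ be the family of sets $Q\subseteq R$ of size $2h+1$ that have between $1$ and $h$ elements in each of $I$, $J$, $K$. For $Q\in S^h$, the lifted odd-hole inequality

$$x(S(Q))\le h \tag{3.1}$$

yields a facet of $P_I$ [2, Theorem 6.1]. The five-hole inequalities are those with $h=2$. In this section a pair $p$ is *heavy* if $w_p>1/20$, and *light* otherwise.

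**Algorithm 3.1.**

*Step 1.* Tabulate the pair weights and list the heavy pairs.

*Step 2.* Form every set $Q$ that consists of two disjoint heavy pairs and one further element of $R$. If $Q\in S^2$, test $x(S(Q))\le 2$ by (2.1). ∎

**Theorem 3.2.** *For any $x\in P$, Algorithm 3.1 finds all violated inequalities (3.1) with $h=2$ in $O(n^3)$ steps.*

The proof rests on one lemma.

**Lemma 3.3.** *If $x\in P$, $|Q|=5$ and $x(S(Q))>2$, then $Q$ contains two disjoint heavy pairs.*

*Proof:* Let $T$ be the set of triplets that contain a heavy pair of $Q$. Every other triplet of $S(Q)$ contains a light pair of $Q$, and $Q$ has ten pairs in all. Therefore

$$x(T)\ \ge\ x(S(Q))-\frac{10}{20}\ >\ \frac32 .$$

Suppose that no two heavy pairs of $Q$ are disjoint. Viewed as edges of a graph, they then form a star or a triangle. In the first case every triplet of $T$ contains the center of the star, so $x(T)\le 1$ by (1.1). In the second case every triplet of $T$ contains at least two vertices of the triangle, so adding their three equations gives $2x(T)\le 3$. Both cases contradict $x(T)>3/2$. ∎

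*Proof of Theorem 3.2:* By Lemma 3.3, every violated inequality is tested in Step 2.

It remains to count steps. A triplet containing $v$ has exactly two pairs containing $v$, so (1.1) gives

$$\sum\{w_p: v\in p\}=2\qquad (v\in R). \tag{3.2}$$

Hence each of the $3n$ elements lies in fewer than $40$ heavy pairs, and there are fewer than $60n$ heavy pairs. Step 2 thus forms at most $\binom{60n}{2}\cdot 3n=O(n^3)$ sets and spends $O(1)$ steps on each. Step 1 also takes $O(n^3)$ steps. ∎

Theorems 2.2, 2.4 and 3.2 together establish the main result of [1]. Unlike the five-hole procedure given there, Algorithm 3.1 does not require $x$ to satisfy the clique inequalities of class 2.

## 4. Facets Lifted from Longer Odd Holes

For fixed $h\ge3$, Balas and Qi [1, Theorem 4.1] separate in $O(n^{h+1})$ steps those inequalities (3.1) in which $Q$ meets one of $I$, $J$, $K$ in a single element. This restriction on $Q$ can be dropped.

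**Theorem 4.1.** *Fix $h\ge 1$, and let $n>h$. For any $x\in P$, all violated inequalities (3.1) with $Q\in S^h$ can be found in $O(n^{h+1})$ steps, where the implied constant depends only on $h$.*

Now call a pair $p$ *heavy* if

$$w_p>\frac{1}{2h(2h+1)},$$

which agrees with Section 3 when $h=2$. Let $H$ be the graph on $R$ whose edges are the heavy pairs. By (3.2), all its degrees are less than $\Delta=4h(2h+1)$.

**Lemma 4.2.** *If $x\in P$, $|Q|=2h+1$ and $x(S(Q))>h$, then the subgraph of $H$ induced by $Q$ has at most $h+1$ connected components.*

*Proof:* Let $T$ be the set of triplets that contain a heavy pair of $Q$, and let $U$ be the union of the heavy pairs of $Q$. Since $Q$ has $h(2h+1)$ pairs, those that are not heavy have total weight at most $1/2$. Hence $x(T)>h-1/2$. Every triplet of $T$ has at least two elements in $U$, so adding the equations (1.1) for $v\in U$ gives

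$$|U|\ \ge\ 2x(T)\ >\ 2h-1 .$$

Thus the induced subgraph has at most one isolated vertex. Its other components have at least two vertices each, so there are at most $h$ of them. ∎

*Proof of Theorem 4.1:* For $h=1$ the input alone has $n^3$ entries, so the stated bound must be read as excluding the $O(n^3)$ steps that tabulate the pair weights. For $h\ge2$, which covers every case of [1, Theorem 4.1], no such qualification is needed, since $n^3\le n^{h+1}$.

From the table, form the adjacency lists of $H$ in $O(n^2)$ steps. Starting from the empty set, build a set $Q$ in $2h+1$ moves, each of which adds a new element. A *free* move may add any element of $R$. A *local* move adds a neighbor in $H$ of an element already chosen. Run through all sequences of moves with at most $h+1$ free moves, and test each resulting $Q\in S^h$ by (2.1).

Every violated inequality is tested. Indeed, each component of the subgraph induced by its set $Q$ can be built by one free move followed by local moves, and by Lemma 4.2 there are at most $h+1$ components.

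A free move has at most $3n$ outcomes and a local move at most $2h\Delta$. So the number of sequences of any given length up to $2h+1$ is at most

$$2^{2h+1}(3n)^{h+1}(2h\Delta)^{2h+1}=O(n^{h+1}),$$

and each costs $O(1)$ steps. ∎

At the end of [1] it is suggested that the whole family $S^h$ may need more than $O(n^{h+1})$ steps when $h\ge3$, and a count of order $n^6$ is given for $h=4$. Theorem 4.1 shows that $O(n^{h+1})$ steps suffice for every fixed $h\ge 3$, and in particular that $O(n^5)$ suffice for $h=4$.
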